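# The Sample Size at Which Multiple Kernel Learning Matches the Best Kernel Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples multi-class multiple kernel learning needs to predict as well as a learner that is told the right combination of $p$ base kernels. We assume that the kernels are bounded, that no class has probability above $1/2$, and that some convex combination admits a hypothesis of squared norm $B$ with small hinge loss. Margin bounds are vacuous for $m\le B$ examples, so we measure performance in that range by the minimax edge over random guessing.

The edge is $\Theta(m/B)$ when the combination is given, and $\Theta(m/(pB))$ with the uniform combination. For $m\le\sqrt B$, no algorithm improves on the uniform rate. Our main result is that the rate $m/B$ is reached with $O(p^{1/3}B^{2/3})$ examples, and not with $o(p^{1/3}B^{2/3})$ examples when $p\to\infty$ and $p\le B/\log^{3/2}B$. The upper bound holds for any number of classes and uses a search exponential in $p$. The lower bounds hold already for two separable classes.

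## 1. Introduction

A multiple kernel algorithm receives $p$ base kernels and uses the sample to choose both a combination of them and a predictor (Lanckriet et al., 2004). For multi-class problems, Cortes et al. (2013) proposed to guide this choice by the *multi-class kernel margin*. They proved a generalization bound that is logarithmic in $p$, and read it as an argument for using many kernels. They also observed that the uniform combination is often hard to beat. Their work thus raises a basic question: at what sample size does learning the kernel deliver its full benefit?

Existing guarantees cannot answer it. Let $B$ be the squared norm of a hypothesis with unit margin for the right combination. Margin bounds for kernel learning (Srebro & Ben-David, 2006; Cortes et al., 2010; 2013) and the sharper multi-class bounds of Lei et al. (2019) are vacuous in the worst case until $m$ is of order $B$. The fast rates of Koltchinskii & Yuan (2010) and Suzuki & Sugiyama (2013) depend on spectral properties of the distribution. We show that, when $p$ is well below $B$, the question is decided before $m$ reaches $B$.

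In this range the natural measure of a predictor is its *edge*, which for two balanced classes is its accuracy minus $1/2$. Under the assumptions of Section 2, we prove the following for $2\le m\le B$.

| Learner | Sample size | Minimax edge |
|---|---|---|
| is told the right combination | all $m$ | $\Theta(m/B)$ |
| sees only the uniform combination | all $m$ | $\Theta(m/(pB))$ |
| sees all base kernels | $m\le\sqrt B$ | $\Theta(m/(pB))$ |
| sees all base kernels | $m=o(p^{1/3}B^{2/3})$ | $o(m/B)$ |
| sees all base kernels | $m\ge Cp^{1/3}B^{2/3}$ | $\Theta(m/B)$ |

The fourth row assumes $p\to\infty$ and $p\le B/\log^{3/2}B$. The last two rows are our main result. They show that ignorance of the kernel stops mattering long before an accurate classifier can be learned. They also show that the sample size at which this happens is polynomial in $p$, despite the logarithmic generalization bounds. For combinations of at most $s$ kernels, the same result holds with $p$ replaced by $s\log(ep/s)$.

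The closest earlier work concerns inference from samples too small for learning. Goldman et al. (1995) studied the sample complexity of weak learning. Kong & Valiant (2018) estimate the accuracy of the best linear predictor from few examples, under distributional assumptions. Without such assumptions, testing halfspaces is nearly as hard as learning them (Blais et al., 2021). The exponent $2/3$ also appears in closeness testing on finite alphabets (Chan et al., 2014). None of these works treats the choice of a kernel combination.

Our upper bound uses a Perceptron whose Gaussian initial law would be preserved if the labels were random. Walks with this invariance were designed for vector balancing by Liu et al. (2022). We show that the law can drift only if the predictor has an edge, by a reweighting identity in the style of Jarzynski (1997) and Neal (2001). Our main lower bound combines hidden-direction distributions (Diakonikolas et al., 2017) with the second moment method of sparse detection (Ingster et al., 2010).

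## 2. Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. The learner receives $m$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. A hypothesis is a function $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. We write $h_y=h(\cdot,y)$ and
$$\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y').$$

The base kernels $K_1,\dots,K_p$ are measurable and positive semi-definite, have separable Hilbert spaces, and satisfy $K_k(x,x)\le1$. For $\boldsymbol\mu$ in the probability simplex, let $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$, with Hilbert space $\mathbb H_{K_{\boldsymbol\mu}}$. The uniform combination is $K_{\rm unif}$. We use the standard fact that if $\kappa K'-K$ is positive semi-definite, then $\mathbb H_K\subseteq\mathbb H_{K'}$ and $\|f\|_{K'}^2\le\kappa\|f\|_K^2$.

A *problem* consists of a distribution and $p$ base kernels. For $B\ge2$ and $1\le s\le p$, a problem belongs to $\mathcal P(B,p,s)$ if:

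1. no class has probability above $1/2$; and
2. for some $\boldsymbol\mu$ with at most $s$ non-zero weights, some hypothesis $h$ satisfies
$$\sum_{y}\|h_y\|_{K_{\boldsymbol\mu}}^2\le B,\qquad \mathrm E\big[(1-\rho_h(x,y))_+\big]\le\tfrac1{48}.\tag{1}$$

The problem is *realizable* if in addition $\rho_h(x,y)\ge1$ almost surely. The case $s=p$ allows all convex combinations. The two quantities in (1) are the regularizer and the loss used by Cortes et al. (2013). A hypothesis of their set $H^1$ with margin $\rho$ gives $B=c\Lambda^2/\rho^2$.

Let $\mathsf G$ be the law of a sequence of independent standard Gaussians. For $z\in\ell_2$, the series $\langle w,z\rangle=\sum_jw_jz_j$ converges for $\mathsf G$-almost every $w$ and has law $N(0,\|z\|^2)$. We set it to zero where it diverges. Logarithms are natural, $\operatorname{sgn}(0)=0$, and $C$ denotes an absolute constant that may change between occurrences.

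## 3. Multi-class edge

**Definition 1** (edge). *Let $(x,y)\sim\mathcal D$ and let $y'$ be the label of an independent example. The edge of $h$ is*
$$\operatorname{edge}(h)=\mathrm E\big[\operatorname{sgn}\big(h(x,y)-h(x,y')\big)\big].$$
*The minimax edge is*
$$\mathcal E(m,B,p,s)=\sup_{\mathcal A}\ \inf_{\mathcal P(B,p,s)}\ \mathrm E[\operatorname{edge}(\widehat h)],$$
*where $\mathcal A$ is a randomized algorithm that receives the base kernels and $m$ examples and returns an arbitrary hypothesis $\widehat h$.*

A hypothesis whose scores are independent of the label has edge zero, whatever the class frequencies. A perfect classifier has edge $\Pr[y\ne y']\ge1/2$.

We first observe that maximizing the empirical kernel margin, as in Section 4.1 of Cortes et al. (2013), can fail until $m$ is of order $B$.

**Proposition 1.** *Let $m\ge\sqrt B$ be even. There is a realizable two-class problem in $\mathcal P(B,p,1)$ with the following property. Given $m/2$ examples of each class, with probability at least $1-(4m/B)^{(p-1)/2}$, every combination maximizing the empirical kernel margin admits only hypotheses of edge zero.*

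*Proof.* Let $y,\xi_2,\dots,\xi_p$ be independent uniform signs. Set $x=(y/\sqrt B,\xi_2,\dots,\xi_p)$, and let $K_k$ be the linear kernel on coordinate $k$. The problem is realizable with $K_1$.

For two classes of equal size, the empirical kernel margin of $K$ is $\frac2{m^2}\sum_{i,j}y_iy_jK(x_i,x_j)$, which is linear in $K$. It equals $2/B$ for $K_1$. For $k\ge2$ it equals $2(\Sigma_k/m)^2$, where the $\Sigma_k$ are independent sums of $m$ uniform signs.

Thus $K_1$ receives positive weight only if $|\Sigma_k|\le m/\sqrt B$ for all $k\ge2$. Each of these events has probability at most $(m/\sqrt B+1)/\sqrt m\le2\sqrt{m/B}$. Otherwise the selected kernel depends only on features independent of $y$. □

## 4. Algorithms

### 4.1. Transport Perceptron

Let $K$ be a kernel with $K(x,x)\le1$. By adding one coordinate to a feature map of $K$, we obtain a map $\Phi$ into $\ell_2$ with $\|\Phi(x)\|=1$. From a pair of examples $(x,y),(x',y')$ we form
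$$z=\tfrac1{\sqrt2}(\mathbf e_y-\mathbf e_{y'})\otimes\Phi(x)\in\mathbb R^c\otimes\ell_2\cong\ell_2.$$
This is a unit vector if $y\ne y'$, and zero otherwise. A sample of size $2n$ yields independent copies $z_1,\dots,z_n$.

Let $\varphi$ be the standard Gaussian density and let
$$\psi(u)=\operatorname{sgn}(u)(1-e^{-|u|}).$$
Since $\psi$ is odd, $(1+\psi)\varphi$ is a probability density. Let $F_0$ and $F_1$ be the distribution functions of $\varphi$ and $(1+\psi)\varphi$. The step size is the displacement of the monotone transport between them:
$$a(u)=F_1^{-1}(F_0(u))-u.$$

The algorithm has three steps.

1. Draw $w_0\sim\mathsf G$.
2. For $i=1,\dots,n$, set $w_i=w_{i-1}+a(\langle w_{i-1},z_i\rangle)z_i$.
3. Draw independently $j$ uniform in $\{1,\dots,2n\}$, $\xi\sim\mathsf G$, and $\eta$ exponential with mean one. Return
$$\widehat h(x,y)=\big\langle w_{\lfloor j/2\rfloor}+\sqrt{2\eta}\,\xi,\ \mathbf e_y\otimes\Phi(x)\big\rangle.$$

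Only kernel values are needed, since $w_0$ and $\xi$ enter through Gaussian processes with known covariance. The algorithm does not use $B$.

### 4.2. Multiple kernel algorithm

Let $\mathcal N_s$ be the set of vectors $\mathbf q/\|\mathbf q\|_1$, where $\mathbf q\in\mathbb Z_{\ge0}^p$ and $1\le\|\mathbf q\|_1\le2s$. Let $n=\lfloor m/4\rfloor$.

For each $\boldsymbol\nu\in\mathcal N_s$, run the transport Perceptron with $K_{\boldsymbol\nu}$ on the first $n$ pairs. Return the hypothesis with the largest empirical edge on the next $n$ pairs.

## 5. Learning guarantees

### 5.1. Guarantee for a single kernel

**Lemma 1.** *For all $u\in\mathbb R$, we have $0\le a(u)\le1$ and $a(u)\ge\frac1{12}-\frac16\psi(u)$.*

*Proof.* The ratio of $(1+\psi)\varphi$ to $\varphi$ is non-decreasing. Its ratio to $\varphi(\cdot-1)$ is $(1+\psi(u))e^{1/2-u}$, which is non-increasing. Monotone likelihood ratios imply stochastic order, so $F_0(u-1)\le F_1(u)\le F_0(u)$. This gives $0\le a\le1$.

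For $u>1$ we have $\psi(u)>1/2$, so the last claim follows from $a\ge0$. For $u\le1$ it suffices to show $a(u)\ge1/4$, that is,
$$g(u):=F_0(u)-F_1(u+\tfrac14)\ge0.$$
We have $g'=(1-\lambda)\varphi$, where $\lambda(u)=(1+\psi(u+\frac14))e^{-u/4-1/32}$. The function $\lambda$ is log-concave and $\lambda(1)>1$. Hence $\{\lambda>1\}$ is an interval containing $1$, and on $(-\infty,1]$ the function $g$ first increases and then decreases. Finally, $g(-\infty)=0$ and
$$g(1)\ge(1+\psi(\tfrac54))(1-F_0(\tfrac54))-(1-F_0(1))>1.71\cdot0.105-0.159>0.\qquad\square$$

Define
$$V(w)=\mathrm E_z[\psi(\langle w,z\rangle)],\qquad A_n=\sum_{i=1}^n\mathrm E[V(w_i)].$$
Note that $V$ measures performance on fresh data, and that $\mathrm E[V(w_0)]=0$ by symmetry. The next lemma shows that the weights cannot drift in a fixed direction unless $V$ accumulates.

**Lemma 2.** *For every $n\ge0$ and $b\in\ell_2$,*
$$A_n\ge\mathrm E[\langle w_n,b\rangle]-\tfrac12\|b\|^2.$$
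*In particular, $A_n\ge0$.*

*Proof.* Let $T_zw=w+a(\langle w,z\rangle)z$. Fix a unit vector $z$ and let $w\sim\mathsf G$. Then $u=\langle w,z\rangle$ is a standard Gaussian independent of $w-uz$. The map $T_z$ preserves $w-uz$ and replaces $u$ by a variable of density $(1+\psi)\varphi$. Therefore $T_zw$ has density $1+\psi(\langle\cdot,z\rangle)$ with respect to $\mathsf G$. This also holds for $z=0$.

Since $1+V>0$, averaging over $z$ gives, for every measurable $F\ge0$,
$$\int\mathrm E_z\left[\frac{F(T_zw)}{1+V(T_zw)}\right]d\mathsf G(w)=\int F\,d\mathsf G.$$
Each $z_i$ is independent of $w_0,\dots,w_{i-1}$. Integrating out $z_n$ and using induction on $n$, we obtain
$$\mathrm E\left[F(w_n)\prod_{i=1}^n\frac1{1+V(w_i)}\right]=\int F\,d\mathsf G.\tag{2}$$

Take $F(w)=\exp(\langle w,b\rangle-\|b\|^2/2)$, whose integral is one. Using $1+V\le e^V$ in (2),
$$\mathrm E\exp\Big(\langle w_n,b\rangle-\tfrac12\|b\|^2-\sum_{i=1}^nV(w_i)\Big)\le1.$$
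Jensen's inequality completes the proof. □

**Theorem 1.** *Suppose that no class has probability above $1/2$ and that (1) holds for the kernel $K$. For every $n\ge1$, the transport Perceptron run on $2n$ examples satisfies*
$$\mathrm E[\operatorname{edge}(\widehat h)]\ge\min\Big\{\frac1{32},\ \frac n{10^5B}\Big\}.$$

*Proof.* For a unit vector $z$, the variable $\sqrt{2\eta}\langle\xi,z\rangle$ has characteristic function $1/(1+t^2)$, so it has the Laplace law. Hence
$$\mathrm E\big[\operatorname{sgn}\big(u+\sqrt{2\eta}\langle\xi,z\rangle\big)\big]=\psi(u).$$
By the choice of $j$, it follows that
$$\mathrm E[\operatorname{edge}(\widehat h)]=\frac{A_{n-1}+A_n}{2n}.\tag{3}$$
Both terms are non-negative by Lemma 2. If $A_{n-1}>n/16$, then (3) exceeds $1/32$. We may therefore assume $A_{n-1}\le n/16$.

Let $w^*$ be $\sqrt2$ times the weight vector of the hypothesis $h$ in (1). Then $\|w^*\|^2\le2B$, and $\langle w^*,z\rangle\ge\rho_h(x,y)$ whenever $y\ne y'$. Let $u_i=\langle w_{i-1},z_i\rangle$, and let $(x_i,y_i)$ be the first example of pair $i$. By Lemma 1,
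$$\begin{aligned}
a(u_i)\langle w^*,z_i\rangle
&\ge a(u_i)1_{z_i\ne0}-(1-\rho_h(x_i,y_i))_+\\
&\ge\tfrac1{12}1_{z_i\ne0}-\tfrac16\psi(u_i)-(1-\rho_h(x_i,y_i))_+.
\end{aligned}$$
We have $\Pr[z_i\ne0]\ge1/2$ and $\mathrm E[\psi(u_i)]=\mathrm E[V(w_{i-1})]$. Summing over $i$,
$$\mathrm E[\langle w_n,w^*\rangle]\ge\frac n{24}-\frac{A_{n-1}}6-\frac n{48}\ge\frac n{96}.$$
Lemma 2 with $b=\frac{n}{192B}w^*$ gives $A_n\ge n^2/(36864B)$. Substituting in (3) proves the claim. □

### 5.2. Guarantee for multiple kernels

Since $pK_{\rm unif}-K_{\boldsymbol\mu}$ is positive semi-definite, Theorem 1 applies to the uniform combination with $pB$ in place of $B$. The next theorem removes the factor $p$. Let
$$H=s\log(ep/s),$$
so that $H=p$ when all convex combinations are allowed.

**Theorem 2.** *For every problem in $\mathcal P(B,p,s)$ and every $m\ge4$, the algorithm of Section 4.2 satisfies*
$$\mathrm E[\operatorname{edge}(\widehat h)]\ge\min\Big\{\frac1{32},\ \frac n{2\cdot10^5B}\Big\}-\sqrt{\frac{6H}n},\qquad n=\lfloor m/4\rfloor.$$
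*In particular, if $m\ge C(H^{1/3}B^{2/3}+H)$, then $\mathcal E(m,B,p,s)\ge\frac1C\min\{1,m/B\}$.*

*Proof.* Let $\boldsymbol\mu$ be as in (1) and set $q_k=\lceil s\mu_k\rceil$. Then $\|\mathbf q\|_1\le2s$, so $\boldsymbol\nu=\mathbf q/\|\mathbf q\|_1$ belongs to $\mathcal N_s$ and satisfies $\boldsymbol\nu\ge\boldsymbol\mu/2$. Thus Theorem 1 applies to $K_{\boldsymbol\nu}$ with $2B$ in place of $B$. The number of candidates satisfies
$$\log|\mathcal N_s|\le\log\binom{p+2s}{2s}\le2s\log\frac{3ep}{2s}\le3H.$$

Condition on the candidate hypotheses. Each empirical edge is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's lemma, the expected maximum of the empirical minus the true edge is at most $\sqrt{2\log|\mathcal N_s|/n}$.

The selected hypothesis has empirical edge at least that of candidate $\boldsymbol\nu$, and the latter is unbiased. This proves the inequality. Under the stated condition on $m$, its second term is at most half of the first. □

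## 6. Lower bounds

All of our lower bounds use realizable problems with two classes $y=\pm1$. Let $z=(z^1,\dots,z^p)$ have law $P$, where each block $z^k$ lies in a Euclidean unit ball. Let $y$ be an independent uniform sign. Set $x=yz$ and $K_k(x,x')=\langle x^k,x'^k\rangle$.

Suppose that a linear function $f$ satisfies $f(z)=1$ almost surely and $\|f\|_{K_{\boldsymbol\mu}}^2\le B$. Then $h_y=yf/2$ shows that the problem is realizable.

We draw $P$ from a prior, and then draw $z_1,z_2,\dots$ independently from $P$. Define
$$e_m=\sup_o\ \mathrm E[o(z_1,\dots,z_m;z_{m+1})],\tag{4}$$
where $o$ takes values in $[-1,1]$ and is odd in its last argument. The sequence $e_m$ is non-decreasing. It equals the total variation distance between the laws of $(z_1,\dots,z_m,z_{m+1})$ and $(z_1,\dots,z_m,-z_{m+1})$.

For any hypothesis $h$, writing $g=h_{+1}-h_{-1}$, we have
$$\operatorname{edge}(h)=\tfrac14\mathrm E[\operatorname{sgn}g(z)-\operatorname{sgn}g(-z)].$$
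The training labels are independent of $P$ and of the $z_i$. Hence every algorithm has expected edge at most $e_m/2$ on average over the prior.

### 6.1. Small samples and the uniform combination

**Theorem 3.** *For all $m,B,p,s$,*
$$\mathcal E(m,B,p,s)\le\frac mB\min\Big\{1,\ \frac2p\,e^{2m^2/B}\Big\}.$$
*The bound $m/B$ also holds for algorithms that are told $\boldsymbol\mu$. An algorithm that accesses the training and test inputs only through their $K_{\rm unif}$-values with one another has worst-case expected edge at most $2m/(pB)$.*

*Proof.* Let $N=\lfloor B\rfloor$, and let $r=2^\ell$ be the largest power of two not exceeding $p$. Index $r$ blocks by $\mathbb F_2^\ell$ and set the others to zero. Draw $k^*\in\mathbb F_2^\ell$ and $\beta\in\mathbb F_2^N$ uniformly. To generate $z$, draw $j\in\{1,\dots,N\}$ and $v\in\mathbb F_2^\ell$ uniformly and set
$$z^k=(-1)^{\beta_j+v\cdot(k+k^*)}\mathbf e_j.$$
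The function $f(x)=\sum_j(-1)^{\beta_j}x^{k^*}_j$ satisfies $f(z)=1$ and $\|f\|_{K_{k^*}}^2=N\le B$.

Observing $z$ is equivalent to observing $(j,v)$ and the bit $\beta_j+v\cdot k^*$. Negating $z$ flips this bit. The bit is the value of the linear form $(\mathbf e_j,v)$ at the uniform vector $(\beta,k^*)$. Given the sample, the test bit is therefore uniform unless its form lies in the span of the training forms.

This event requires that the test index $j$ occur in the sample, which has probability at most $m/N$. The same is true when $k^*$ is known.

Let $J$ count the training points whose index has occurred earlier. The span has dimension at most $m$, and its projection on $\mathbb F_2^N$ has dimension $m-J$. For each $j$, it thus contains $(\mathbf e_j,v)$ for at most $2^J$ values of $v$. Moreover, $\mathrm E[2^J]\le(1+m/N)^m$. Hence
$$e_m\le\frac mN\min\Big\{1,\ \frac{e^{m^2/N}}r\Big\}.$$
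The first two claims follow from $N\ge B/2$ and $r\ge p/2$.

Finally, $K_{\rm unif}(x,x')=\frac rp\,yy'\,1_{(j,v)=(j',v')}$. These values carry no information about the test label unless the test pair $(j,v)$ occurs in the sample. That event has probability at most $m/(Nr)$, which gives the last claim. □

Together with Theorem 1, this proves the first three rows of the table in Section 1.

### 6.2. The threshold

We now hide the separating direction among $t$ of the kernels. Fix integers $m\le B/1000$ and $1\le t\le\min\{m,p\}$, and set
$$L=\frac{m^3}{B^2},\qquad r=\Big\lfloor\frac pt\Big\rfloor,\qquad d=\Big\lceil\frac{40m}t\Big\rceil,\qquad N=td,\qquad\tau^2=\frac{16N}B.$$
Then $40m\le N\le41m$ and $\tau\le1$.

Divide $\mathbb R^{pd}$ into $p$ blocks of dimension $d$, and form $t$ disjoint groups of $r$ blocks. Let $S$ contain one uniformly chosen block from each group. Let $w$ be uniform on the unit sphere of the $N$ coordinates in $S$. Given $(S,w)$, the observations are independent copies of
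$$\zeta=\tau w+(I-ww^\top)g,\qquad g\sim N(0,I_{pd}).\tag{5}$$
Thus $\langle w,\zeta\rangle=\tau$ exactly. We first analyze this unbounded model, and then truncate it.

Let $(S',w')$ be an independent copy of $(S,w)$. Define
$$J=|S\cap S'|,\qquad u=\langle w,w'\rangle,\qquad\Gamma=e^{2m\tau^2|u|}(1-u^2)^{-3m}.$$
Also let $\kappa=\frac14(256m/B)^2d$, and note that $\kappa\le CL/t$.

**Lemma 3.** *We have*
$$\mathrm E[\Gamma\mid J]\le2e^{\kappa J},\qquad\mathrm E[u^2\Gamma\mid J]\le\frac{24J}{tN}e^{\kappa J}.$$

*Proof.* Condition on $S$ and $S'$. Let $R,R'$ be independent copies of the norm of a standard Gaussian in $\mathbb R^N$. Then $Y=RR'u$ is a sum of $Jd$ independent products of two independent standard Gaussians. Hence
$$\mathrm E[Y^4]\le9(Jd)^2,\qquad\mathrm E[e^{\lambda Y}]=(1-\lambda^2)^{-Jd/2}\le e^{\lambda^2Jd}\quad\text{for }\lambda^2\le\tfrac12.$$

Since $(\mathrm E R)^2\ge N/2$, Jensen's inequality gives $\mathrm E[\Psi(u)]\le\mathrm E[\Psi(2Y/N)]$ for every even convex $\Psi$. Using $16m\tau^2/N=256m/B$, we obtain
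$$\mathrm E[u^4]^{1/2}\le\frac{12J}{tN},\qquad\mathrm E[e^{8m\tau^2|u|}]\le2e^{4\kappa J}.$$

Given $w'$, the variable $u^2$ is stochastically dominated by a squared coordinate of $w$, which has law $\mathrm{Beta}(\frac12,\frac{N-1}2)$. Since $N\ge40m$,
$$\mathrm E[(1-u^2)^{-12m}]\le\prod_{i=1}^{12m}\frac{N-2i}{N-1-2i}\le e.$$
Both claims follow from Hölder's inequality with exponents $2,4,4$. □

**Lemma 4.** *Let $e'_m$ be the quantity (4) for the model (5). If $t\le\max\{1,L\}$, then*
$$e'_m\le C\,\frac mB\sqrt{\frac{e^\kappa}r}.$$

*Proof.* For $0<\theta<1$, replace each observation by $\theta\zeta+\sqrt{1-\theta^2}\,g'$, with $g'$ a fresh standard Gaussian. Total variation is lower semicontinuous under weak convergence. It therefore suffices to bound the corresponding quantity $e^\theta_m$ uniformly in $\theta$.

Given $w$, the smoothed observation has a density $q_w$ with respect to $N(0,I_{pd})$. All integrals below are taken against products of this Gaussian measure. With $\mathsf h_j$ the orthonormal Hermite polynomials, Mehler's formula gives
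$$q_w(\zeta)=\sum_{j\ge0}\theta^j\mathsf h_j(\tau)\mathsf h_j(\langle w,\zeta\rangle).$$
Consequently $\int q_wq_{w'}=\chi(v)$, where $v=\theta^2u$ and
$$\chi(v)=\sum_{j\ge0}\mathsf h_j(\tau)^2v^j=(1-v^2)^{-1/2}\exp\Big(\frac{\tau^2v}{1+v}\Big).$$

The overlap $J$ is binomial with parameters $t$ and $1/r$. Setting $X=te^\kappa/r$, we have
$$\mathrm E[e^{\kappa J}]\le e^X,\qquad\mathrm E[Je^{\kappa J}]\le Xe^X.\tag{6}$$
We derive two bounds, one useful for small $X$ and one for large $X$.

*First bound.* Let $\Lambda=\mathrm E_w\prod_{i\le m+1}q_w(\zeta_i)$, and let $\Lambda^-$ be the same function with $\zeta_{m+1}$ negated. Since $q_w(-\zeta)=q_{-w}(\zeta)$ and $v$ has a symmetric law,
$$\begin{aligned}
\int(\Lambda-\Lambda^-)^2
&=2\,\mathrm E\big[\chi(v)^m(\chi(v)-\chi(-v))\big]\\
&=\mathrm E\big[(\chi(v)^m-\chi(-v)^m)(\chi(v)-\chi(-v))\big].
\end{aligned}$$
For $v\ge0$, we have $\log\chi(v)-\log\chi(-v)=2\tau^2v/(1-v^2)$. Using $1-e^{-x}\le x$, the last integrand is at most
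$$\frac{4m\tau^4v^2}{(1-v^2)^2}\,\chi(|v|)^{m+1}\le4m\tau^4u^2\Gamma.$$
Since $e^\theta_m=\frac12\int|\Lambda-\Lambda^-|$, Lemma 3 and (6) yield
$$(e^\theta_m)^2\le C\Big(\frac mB\Big)^2\frac Xt\,e^X.\tag{7}$$

*Second bound.* By Jensen's inequality, the relative entropy of $2m$ observations with respect to the Gaussian product measure is at most
$$\log\mathrm E[\chi(v)^{2m}]\le\log\mathrm E[\Gamma]\le1+X.$$
By the chain rule, this entropy equals $\sum_{i=0}^{2m-1}D_i$. Here $D_i$ is the expected relative entropy of the law of $\zeta_{i+1}$ given $\zeta_1,\dots,\zeta_i$.

An odd function has Gaussian mean zero, so Pinsker's and Jensen's inequalities give $(e^\theta_i)^2\le2D_i$. Summing over $m\le i<2m$ and using the monotonicity of $e_i^\theta$,
$$(e^\theta_m)^2\le\frac{2(1+X)}m=2\Big(\frac mB\Big)^2\frac{1+X}L.\tag{8}$$

*Combining the bounds.* Recall that $X/t=e^\kappa/r$. If $X\le1$, then (7) proves the lemma. If $L<1$, then $t=1$ and $X\le e^C$, so (7) again suffices. In the remaining case $X>1$ and $t\le L$, and (8) proves the lemma. □

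**Theorem 4.** *Let $m\le B/(1000\sqrt{\log B})$ and $L=m^3/B^2$. For every integer $t$ with $1\le t\le\min\{s,\max\{1,L\}\}$,*
$$\mathcal E(m,B,p,s)\le C\,\frac mB\left(\sqrt{\frac tp}\;e^{CL/t}+B^{-10}\right).$$
*In particular, for arbitrary convex combinations,*
$$\mathcal E(m,B,p,p)\le C\,\frac mB\left(\sqrt{\frac{1+m^3/B^2}p}+B^{-10}\right).\tag{9}$$

*Proof.* For $m\le\sqrt B$, Theorem 3 gives the claim. Assume $m>\sqrt B$. The hypotheses imply $m\le B/1000$ and $t\le m$, so the model (5) is defined.

Set $z^k=\zeta^k/(4\sqrt d)$ if $\|\zeta^k\|\le4\sqrt d$, and $z^k=0$ otherwise. This is an odd map that does not depend on $(S,w)$. Let $P$ be the law of $z$ conditioned on the event that no block of $S$ is truncated.

Let $\boldsymbol\mu$ be uniform on $S$, and let $f(x)=4\sqrt d\,\langle w,x\rangle/\tau$. Then $f(z)=1$ almost surely under $P$, and $\|f\|_{K_{\boldsymbol\mu}}^2=16td/\tau^2=B$. Thus the problem is realizable and belongs to $\mathcal P(B,p,s)$.

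Each $\zeta^k$ is Gaussian, with mean of norm at most one and covariance at most $I_d$. Gaussian concentration gives $\Pr[\|\zeta^k\|>4\sqrt d]\le e^{-2d}$. Therefore
$$e_m\le e'_m+2(m+1)te^{-2d}.$$
Since $d\ge40m/t\ge40\min\{m,B^2/m^2\}\ge40\log B$, the last term is at most $(m/B)B^{-10}$. Lemma 4, with $r\ge p/(2t)$ and $\kappa\le CL/t$, proves the first inequality.

For (9), take $t=\max\{1,\lfloor L\rfloor\}$ if $L\le p$, and use Theorem 3 otherwise. □

Combining the upper and lower bounds gives our main result.

**Theorem 5.** *Let $H=s\log(ep/s)$.*

1. *If $CH^{1/3}B^{2/3}\le m\le B$, then $\mathcal E(m,B,p,s)=\Theta(m/B)$. This is also the minimax rate when $\boldsymbol\mu$ is given.*
2. *Along any sequence of parameters with $p\to\infty$, $H\le B/\log^{3/2}B$ and $m=o(H^{1/3}B^{2/3})$, we have $\mathcal E(m,B,p,s)=o(m/B)$.*

*Proof.* The hypothesis of the first part implies $H\le B$, hence $H\le H^{1/3}B^{2/3}$. The claim follows from Theorems 1, 2 and 3.

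In the second part, $B\to\infty$ and Theorem 4 eventually applies. Also $L=o(H)$ and $H\le p$. We consider two cases.

If $L\le s$, take $t=\max\{1,\lfloor L\rfloor\}$. Then $L/t\le2$ and $t/p\to0$.

If $L>s$, take $t=s$. Then $\log(ep/s)=H/s>H/L\to\infty$, and
$$\sqrt{t/p}\;e^{CL/t}=\sqrt{s/p}\;(ep/s)^{CL/H}\to0.\qquad\square$$

## 7. Conclusion

For bounded kernels, under condition (1) and with no dominant class, multiple kernel learning reaches the minimax edge of the right combination, up to a constant, at a sample size of order $p^{1/3}B^{2/3}$. This order is optimal for growing $p\le B/\log^{3/2}B$. Between that point and $m=B$, the gain over the uniform combination is a factor of order $p$. Below $\sqrt B$ examples, the minimax gain is at most a constant.

Three questions remain open.

- Our algorithm examines up to $e^{3H}$ combinations, which is polynomial in $p$ only for bounded $s$. We do not know whether the threshold can be attained in polynomial time for all convex combinations.
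- Between $\sqrt B$ and the threshold, the upper bound (9) and the guarantee of the uniform combination do not match.
- Our lower bounds use two classes. With many equiprobable classes the threshold may be smaller, which would help explain the success of kernel learning on multi-class tasks.
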